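# COMPETITIVE RECURRENT ATTENTION: SLOTS, PRECISION, AND ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constant-width recurrent attention over a static source needs $\Omega(\log N)$ bits of precision to decide set disjointness, however many slots it has. We ask what changes when the slots compete for input tokens, as in Slot Attention. With $s\ge2$ slots and sequential summation, the required precision is $\Theta((\log N)/s+\log\log N)$. Slots can therefore replace precision, but only down to a doubly logarithmic floor. The gain comes from floating-point rounding: exact accumulation and saturating fixed-point accumulation both require $\Omega(\log N)$ bits for every $s$. No fixed summation order removes the gain. For every binary summation tree on $n$ positions, one competitive read with polylogarithmically many slots retrieves any chosen input bit exactly at precision $O(\log\log n)$, which is optimal. In this construction a token's entire record is exponentially shorter than its address.

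## 1 INTRODUCTION

Anonymous (2026) studies recurrent programs that query immutable, position-local input records. A finite table determines every response that an input block can give. Disjointness on two $N$-bit blocks consequently needs precision $\Theta(\log N)$, and extra slots or rounds do not lower this threshold.

The argument needs each slot's response to depend on its own query alone. That paper observes that Slot Attention (Locatello et al., 2020) violates this condition, and leaves it outside the model. Does competition between slots expose more of the input, or does it only defeat one proof?

There is a reason to expect no gain. At precision $o(\log N)$, a constant-width key takes only $N^{o(1)}$ values. Almost every token then shares its key with polynomially many others, and they all receive the same attention weight. We show that a reader can nevertheless isolate each token. Competing slots delete chosen classes of terms from a sum, and the rounding of the remaining terms selects one position.

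| Read | Accumulation | Slots | Precision for disjointness |
|---|---|---|---|
| Ordinary | Floating-point fold | Any number | $\Theta(\log N)$ (Anonymous, 2026) |
| Competitive | Floating-point fold | $s\ge2$ | $\Theta((\log N)/s+\log\log N)$ (Corollary 5) |
| Competitive | Any root-aligned floating-point tree | Unrestricted | $\Theta(\log\log N)$ (Theorems 1 and 6) |
| Competitive | Exact, or saturating fixed-point fold | Any number | $\Omega(\log N)$ (Theorem 2) |

### 1.1 Architectural correspondence

Slot Attention normalizes twice. Each token divides a unit of weight among the slots, and each slot then takes a weighted mean of the token values. We keep both normalizations and round every operation. Our lower bounds allow any update between reads, including the original GRU update, and allow the usual stabilizing offset. Our constructions set that offset to zero and use designed records and updates.

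### 1.2 Related work

**Communication and precision.** Sanford et al. (2023) derive attention lower bounds from communication complexity. Chakrabarti et al. (2026) obtain one-bit precision thresholds for one-layer Transformers. The closest work is Anonymous (2026), from which we take the access model, the response-table method, the hard distribution, quadratic address scores, and two-rounding repair. Its remark that a joint profile must count all query coordinates leads to the $(\log N)/s$ term of our lower bound. It gives no construction for competitive reads and no bound independent of $s$.

**Rounding as computation.** Park et al. (2026a) use non-associativity to recover the order of pairwise distinct tokens, and use stagnating sums to prove limitations on long inputs. Pairwise distinct tokens need $\Omega(\log n)$ bits each, whereas ours have $O(\log\log n)$ bits. Park et al. (2026b) study the expressive power of floating-point networks under arbitrary reduction orders. Xie et al. (2025) identify an unknown summation tree by inserting two huge opposite terms that mask other terms. We use their masking idea to silence subtrees, together with the heavy-path decomposition of Sleator & Tarjan (1983).

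**Addressing at low precision.** Brösamle & Eckstein (2026) simulate machines at low precision using logarithmically growing width. Our width is constant. We obtain exact zero weights through exponential underflow, a standard device used for example by Zhou & Lu (2026).

## 2 MODEL AND RESOURCE ACCOUNTING

The input has $n$ bits, and scalars lie in an alphabet $\mathbb F$ with $|\mathbb F|\le2^P$. Each of $J$ kernels gives position $i$ a key $k_i\in\mathbb F^{d_k}$ and a value $v_i\in\mathbb F^{d_v}$. This record depends only on $i$, the bit at $i$, and public parameters. Throughout, $J,d_k,d_v$ are constants. A program starts in an input-independent state and sees the input only through reads. We write $T$ for its rounds and $M$ for its mutable bits.

**Competitive reads.** A read specifies a kernel and queries $q_0,\dots,q_{s-1}\in\mathbb F^{d_k}$. Let $\mathrm{RN}$ denote rounding, $\oplus$ rounded addition, and $E$ the rounded exponential. From the rounded scores $\ell_{ir}=\langle q_r,k_i\rangle$, the read computes

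$$b_{ir}=E\big(\mathrm{RN}(\ell_{ir}-\max_{r'}\ell_{ir'})\big),\qquad a_{ir}=\mathrm{RN}\Big(b_{ir}\Big/\bigoplus_{r'}b_{ir'}\Big),\tag{1}$$

$$D_r=\bigoplus_i a_{ir},\qquad w_{ir}=\mathrm{RN}(a_{ir}/D_r),\qquad o_r=\bigoplus_i\mathrm{RN}(w_{ir}v_i).\tag{2}$$

Slot $r$ receives $o_r$, or zero if $D_r=0$. Sums are *ordered folds*, evaluated from left to right, unless a binary tree is prescribed for the sums over positions. An *ordinary* read applies softmax over positions to each query separately.

**Task.** For $x,y\in\{0,1\}^N$, the input is $x$ followed by $y$, and $\mathrm{DISJ}_N(x,y)=1$ when no $i$ has $x_i=y_i=1$. A tree is *root-aligned* if its root separates the two blocks. Under the distribution $\mu$, the block $X$ is uniform and $Y$ is the unit vector at an independent uniform index $I$. Randomized programs have an input-independent seed that fixes all kernels and numerical operations.

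**Formats.** The lower bounds allow arbitrary deterministic scalar operations, except where an accumulator is specified. The constructions use the binary format $\mathbb F_{p,R}$. It has $p$ fraction bits, normal exponents in $[-R,R]$, gradual underflow, and rounding to nearest with ties to even. We take $R\ge16p$ and $E(t)=\mathrm{RN}(\exp t)$. Then $P=p+O(\log R)$, and $R=16p$ gives the format of Anonymous (2026). Put $B=2^{p+1}$.

## 3 A COMMUNICATION LAW THAT SATURATES IN THE SLOT COUNT

Let $h_2$ denote binary entropy.

**Theorem 1 (Competitive communication law).** *With ordered folds or a root-aligned tree, all responses are determined by the second block, the seed, and a message about the first block of length*

$$\mathcal C=JP(1+d_v2^P)\min\Big\{s2^{sd_kP},\ 2^{P2^{d_kP}}\Big\}.\tag{3}$$

*A program for $\mathrm{DISJ}_N$ with error at most $\varepsilon<1/2$ under $\mu$ has $\mathcal C\ge(1-h_2(\varepsilon))N$. Whatever its time and mutable memory, it therefore needs*

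$$P=\Omega_\varepsilon\Big(\frac{\log N}{s}+\log\log N\Big).$$

The first term of the minimum counts query arrays. The second counts maps from keys to weights, which are the only way other slots can affect a response. Appendix A gives the proof.

### 3.1 Exact and fixed-point accumulators

**Theorem 2 (Dependence on the accumulator).** *For any number of slots, error at most $\varepsilon<1/2$ under $\mu$ requires $P=\Omega_\varepsilon(\log N)$ in each of the following cases.*

*(a) Each sum over positions depends only on the multiset of its terms. This includes exact accumulation followed by one rounding, with the accumulator's width uncharged.*

*(b) $\mathbb F$ consists of consecutive multiples of a fixed unit, and each sum over positions is an ordered fold that clips to the range of $\mathbb F$ after every addition.*

Case (b) is non-associative, so non-associativity alone does not lower the threshold. Appendix B proves both parts.

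## 4 ADDRESSING BY ROUNDING AND A MATCHING PROGRAM

### 4.1 Selecting one term of a sum

Floating-point numbers have spacing one just below $B$ and spacing two just above it. A term $3/4$ thus changes an accumulator below $B$ and disappears above $B$.

**Lemma 3 (Boundary selection).** *Let $m\ge1$ and $B\ge8(m+2)$. A fold begins with $B-6$ and continues with zeros, control terms $\pm8$, and data terms $\frac34d$ with $d\in\{0,1\}$. Its height is the number of terms $+8$ seen so far minus the number of terms $-8$. Suppose the height stays in $[0,m+1]$ and at most one data term arrives at height zero. Let $d^*$ be that term's bit, or zero if there is none. If the final height is $u$, the result is*

$$B-6+8u+\sigma,\qquad \sigma=0\text{ if }d^*=0,\quad \sigma\in\{1,2\}\text{ if }d^*=1.\tag{4}$$

We arrange for the height to equal the Hamming distance between the current address and a target address. Addresses follow a Gray code, so each control token describes a single digit. Each competing slot holds one digit of the target.

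### 4.2 The slot–precision tradeoff

**Theorem 4 (Disjointness program).** *For all large $N$ and all $s\ge2$, a program with at most $s$ constant-width slots computes $\mathrm{DISJ}_N$ exactly with*

$$P=O\Big(\frac{\log N}{s}+\log\log N\Big),\qquad M=O(\log N),\qquad T=O(N).$$

*It uses $\mathbb F_{p,16p}$, ordered folds, $J\le8$, $d_k=3$, and $d_v=1$. Each round applies a constant number of competitive reads, ordinary attention layers among slots, and affine/ReLU layers. The coefficients may depend on $N$ and $s$.*

**Corollary 5 (Tight threshold).** *With ordered folds and at most $s\ge2$ slots, the least precision for disjointness is $\Theta((\log N)/s+\log\log N)$, both exactly and at every fixed error below $1/2$.*

The floor is reached at $s=\Theta(\log N/\log\log N)$. There the program matches the time and memory of the one-worker program of Anonymous (2026), up to constants, at exponentially smaller precision. Appendices C and D prove Lemma 3 and Theorem 4.

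## 5 ARBITRARY SUMMATION TREES

Lemma 3 uses a single running accumulator. Pairwise and blocked summation have no such accumulator, and one might expect them to restore the logarithmic threshold. No summation tree does.

**Theorem 6 (Random access under every tree).** *For all large $n$ and every binary summation tree on the $n$ positions, there are two kernels with*

$$d_k=4,\qquad d_v=1,\qquad s=O(\log^5n),\qquad P=O(\log\log n)$$

*and the following property. For each position $i$, one fixed competitive read returns exactly $x_i$ to slot $0$ on every input $x\in\{0,1\}^n$.*

*Conversely, for every tree and every $s$, the responses to all competitive reads determine the input only if $P=\Omega(\log\log n)$. For ordinary reads the corresponding requirement is $P=\Omega(\log n)$.*

With unrestricted computation between reads, every Boolean function is thus computable at precision $O(\log\log n)$ under every tree. The records depend on the tree, and the format has exponent range $R=\Theta(\log n)$. Appendix E gives the proof. We do not determine the optimal slot count for general trees, and we make no claim that training finds these constructions.

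## AI USE AND REPRODUCIBILITY STATEMENT

An AI system produced the results and the text. The appendices contain all proofs. No experiments or machine checks were run.

## A THE COMPETITIVE RESPONSE TABLE

*Proof of Theorem 1.* Fix the seed. Alice holds the first block and Bob the second. For a fixed query array and slot $r$, Equation (1) has the form $a_{ir}=\alpha(k_i)$ for a map $\alpha:\mathbb F^{d_k}\to\mathbb F$. At most $s2^{sd_kP}$ maps arise this way, and at most $2^{P2^{d_kP}}$ maps exist.

For each kernel and each $\alpha$ that arises, Alice sends her partial sum of the terms $\alpha(k_i)$. For each $D\in\mathbb F$, she also sends her partial sum of the vectors $\mathrm{RN}(\mathrm{RN}(\alpha(k_i)/D)v_i)$. Undefined entries receive a default. The message has at most $\mathcal C$ bits.

For any read and slot, Bob determines $\alpha$. He completes the denominator by continuing Alice's fold, or by performing the root addition. He then completes the output from the entry for that denominator. He can therefore run the whole program.

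Let $V$ be the message and $\xi$ the seed. Running the program on each unit vector predicts the bits of $X$ with average error at most $\varepsilon$. Fano's inequality, subadditivity, and concavity give

$$N-\mathcal C\le H(X\mid V,\xi)\le\sum_iH(X_i\mid V,\xi)\le Nh_2(\varepsilon).\tag{5}$$

Taking logarithms, the two terms of the minimum in (3) give $\log N\le O(sP)+O_\varepsilon(1)$ and $\log N\le2^{O(P)}+O_\varepsilon(1)$. Together these imply the precision bound. □

## B ACCUMULATORS THAT KEEP THE LOGARITHMIC THRESHOLD

*Proof of Theorem 2(a).* For each kernel, Alice sends the number of occurrences of each record in her block. This takes at most $J2^{(d_k+d_v)P}\lceil\log_2(N+1)\rceil$ bits. Bob then knows the multiset of terms in each denominator, and hence in each output. Applying (5) to this message gives $P=\Omega_\varepsilon(\log N)$. □

*Proof of Theorem 2(b).* Fix the seed, and measure terms in the fixed unit. The accumulator ranges over an integer interval with at most $2^P$ points. By induction, a run of clipped additions with exact total $S$ acts as

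$$z\mapsto\min\{\max\{z+S,\alpha\},\beta\}$$

for some $\alpha\le\beta$ in that interval. If $|S|\ge2^P$, this map is constant, so the run erases the earlier state.

The *class* of a position in the first block is the list of its records, over all kernels and both bit values. There are $K\le2^{2J(d_k+d_v)P}$ classes. Every fold over this block has terms $g(\mathrm{class}(i),X_i)$ for one of at most $2^{2KP}$ maps $g$. Put

$$L=2^{2P+4},\qquad r=2KP+\lceil\log_2N\rceil.$$

Call $i$ *early* if at least $rL$ later positions of the block share its class. At most $KrL$ positions are not early.

Fix an early $i$ of class $c$ and a map $g$. If $g(c,0)=g(c,1)$, flipping $X_i$ does not change the fold. Otherwise choose $r$ disjoint intervals of the block after $i$, each containing exactly $L$ positions of class $c$. Condition on all bits of other classes. The interval totals are independent, and each is a constant plus a nonzero integer multiple of a $\mathrm{Binomial}(L,1/2)$ variable.

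Each binomial value has probability at most $L^{-1/2}$. An interval total therefore has magnitude below $2^P$ with probability at most $2^{P+1}L^{-1/2}=1/2$. So flipping $X_i$ changes the fold with probability at most $2^{-r}$.

Take a union bound over $g$. With probability at least $1-(KrL+1)/N$ over $(X,I)$, flipping $X_I$ changes no fold over the first block. This event is invariant under the flip. On it, the flip preserves every response and reverses the correct answer. The success probability is thus at most

$$\frac12+\frac{KrL+1}{N}=\frac12+\frac{2^{O(P)}\log N}{N}.$$

Averaging over seeds completes the proof. □

## C FLOATING-POINT PRIMITIVES

We use four facts, valid when no overflow occurs.

**(F1)** Integers of magnitude at most $B$ are representable. The representable numbers in $[B,2B]$ are the even integers, and an odd integer there rounds to the adjacent multiple of four.

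**(F2)** If $V$ is a normal power of two and all terms have magnitude at most $V$, an ordered fold stays in $[-BV,BV]$. This follows from monotonicity and $BV\oplus V=BV$.

**(F3)** A tree sum of $n$ terms of magnitude at most $V$ has magnitude at most $n^2V$. Indeed, $|a\oplus b|\le|a|+2|b|$, because $a$ is a candidate for the rounded result. Let $b$ come from the smaller subtree and use $n_1^2+2n_2^2\le(n_1+n_2)^2$ for $n_2\le n_1$.

**(F4)** If $V\ge1$ is a power of two and $|t|<V/(2B)$, then $(\pm V)\oplus t=\pm V$.

**Claiming a color.** Let $\lambda$ be the least power of two above $2R$. Then $E(0)=1$ and $E(t)=0$ for $t\le-\lambda$. Suppose tokens have colors $c\in\{0,\dots,K\}$, and set

$$p=\lceil2\log_2(K+1)\rceil+8.\tag{6}$$

Give color $c$ the key $(1,c,c^2)$. A slot *claims* $c'\in\{1,\dots,K+1\}$ with the query $\lambda(1-2c'^2,\,4c',\,-2)$. Its score is

$$\lambda\big(1-2(c-c')^2\big).\tag{7}$$

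Every intermediate is $\lambda$ times an integer of magnitude at most $B$, and $\lambda B\le2^R$. The evaluation is therefore exact. The score is $\lambda$ if $c=c'$ and at most $-\lambda$ otherwise.

Suppose slot $0$ uses the zero query and the other slots claim distinct colors. Then (1) gives all of a token's weight to the slot claiming its color, or to slot $0$ if that color is unclaimed.

*Proof of Lemma 3.* We maintain the form $B-6+8u+\sigma$, starting with $\sigma=0$. At positive height the accumulator is an even integer in $[B+2,2B-2]$, so data terms disappear. While $\sigma$ is even, control terms are added exactly.

A term $3/4$ at height zero changes $B-6$ to $B-5$, giving $\sigma=1$. The next control term, if any, is $+8$. By (F1), $B+3$ rounds to $B+4$, giving $\sigma=2$. No other data term arrives at height zero, so $\sigma$ does not change again. □

## D THE DISJOINTNESS PROGRAM

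*Proof of Theorem 4.* Put

$$m=\min\Big\{s-1,\Big\lfloor\frac{\log_2N}{\log_2\log_2N}\Big\rfloor\Big\},\qquad b=\lceil N^{1/m}\rceil,\qquad K=mb,$$

and choose $p$ by (6). Since $N^{1/m}\ge\log_2N\ge m$,

$$N\le b^m\le N(1+1/m)^m\le3N,\qquad p=O\Big(\frac{\log N}{m}\Big).\tag{8}$$

Assume for now that $N\ge B$.

An address is a word $j\in\{0,\dots,b-1\}^m$. Digit value $a$ in place $h\in\{1,\dots,m\}$ has color $c(h,a)=(h-1)b+a+1$. To query $j$, slot $h$ claims $c(h,j_h)$ and slot $0$ uses the zero query. List all addresses as $\gamma_0,\gamma_1,\dots$ in reflected Gray order, so that consecutive addresses differ in exactly one place.

**Address kernels.** There is one kernel for each block and each phase $\phi\in\{0,1,2\}$. Number the block's positions from $1$ to $N$, and let $i_t=m+2+\phi+3t$ for $t\ge0$. Let $h_t$ be the place where $\gamma_t$ and $\gamma_{t+1}$ differ. Assign the following to those listed positions that lie in the block.

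| Position | Color | Term |
|---|---|---|
| $1$ | $0$ | $B-6$ |
| $1+h$, for $1\le h\le m$ | $c(h,\gamma_0(h))$ | $+8$ |
| $i_t$ | $0$ | $\frac34$ times its input bit |
| $i_t+1$ | $c(h_t,\gamma_{t+1}(h_t))$ | $+8$ |
| $i_t+2$ | $c(h_t,\gamma_t(h_t))$ | $-8$ |

All other positions, including the whole other block, have color $0$ and term $0$. A token's value is $B$ times its term. These records are position-local.

Slot $0$ receives weights in $\{0,1\}$, and at least $N\ge B$ of them equal one. Since $B\oplus1=B$, its denominator is $B$. Its response is therefore the fold of the terms with unclaimed colors.

At position $i_t$, the control terms not yet canceled are one $+8$ for each place $h$ with $\gamma_t(h)\ne j_h$. The height there is the Hamming distance from $\gamma_t$ to $j$, and it stays in $[0,m+1]$ throughout. Lemma 3 applies. The selected bit is the one at the position $i_t$ with $\gamma_t=j$, or zero if the block has no such position.

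From the response $o$, compute in separately rounded steps

$$z=o-(B-6),\qquad \sigma=z-\big((z\oplus4B)-4B\big).$$

The subtractions are exact. The spacing in $[4B,8B]$ is eight, so the bracket equals $8u$ and $\sigma$ is as in (4). The selected bit is $\mathrm{clip}(\sigma)$, where $\mathrm{clip}(z)=1-\mathrm{ReLU}(1-\mathrm{ReLU}(z))$. The three phases cover positions $m+2,\dots,N$.

**Direct kernels.** Each block has one further kernel. Its position $i\le\min\{K,N\}$ has color $i$ and value equal to its input bit. All other tokens have color and value zero. A slot claiming color $i$ receives that bit exactly, or zero if the color is absent. Since $K\ge m+1$, these kernels cover the remaining positions.

In all eight kernels, values have magnitude at most $B^2$ and weights are at most one. By (F2), no slot's sums overflow.

**Controller.** Each round queries one address, starting from the zero word. Slot $0$ compares the two blocks' decoded bits in each phase. Every other slot compares its two direct responses. Each slot sets a stored flag $f_h$ when it finds two ones. To share the same layers, all slots clip their results to $\hat x,\hat y\in[0,1]$ and evaluate $\mathrm{ReLU}(\hat x+\hat y+g-2)$. Here a stored bit $g$ says whether the comparison belongs to that slot.

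Slot $h\ge1$ stores $h$, $j_h$, its claimed color, that color's square, and their initial values. Its query is affine in these registers. Let $g_h=1$ if $j_h<b-1$ and $g_h=0$ otherwise, with $g_0=0$.

One ordinary attention head over the slots uses scores $\lambda(m+1-h)g_h$ and values $hg_h$. By underflow, it returns exactly the least $h^*$ with $g_{h^*}=1$, or zero if there is none. Slots $1\le h<h^*$ reset their registers. Slot $h^*$ increments its own, using $(c+1)^2=c^2+2c+1$. A second head, with scores $\lambda(h+1)f_h$ and values $f_h$, returns the OR of the flags. When the first head returns zero, the program halts and outputs the complement of this OR.

The integer registers are at most $Z=2(K+1)^2$. Comparisons are clipped differences, and the product of a register $z$ with a bit $g$ is $\mathrm{ReLU}(z+Zg-Z)$. By (6), all these operations are exact.

The program tests every position and uses $m+1\le s$ slots. By (8), $T=O(N)$, $M=O(mp)=O(\log N)$, and $P$ has the claimed order.

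Finally, suppose $N<B$. Then the original $p$ is already $\Omega(\log N)$. Take $m=1$ and $b=K=N$ instead, choose $p$ again by (6), and use only the direct kernels. These now cover every position, and the same bounds hold. □

## E RANDOM ACCESS UNDER AN ARBITRARY TREE

Let $m=\lceil\log_2(n+1)\rceil\ge10$. The format chosen in E.4 satisfies $B\ge16(m+2)$. Put $H=8B^3$, and define the fourteen constants

$$\mathcal M=\pm\{1,2,8,16,B,2B,H\}.$$

We build a selector for one fold, split the tree into nested folds, silence unwanted subtrees, and realize the result as a competitive read.

### E.1 A selector that can be nested

**Lemma 7.** *For every $k\le n$, the entries of a length-$k$ sequence can be labeled from one common set of $O(m)$ labels so that the following holds. For each $k^*\le n$ and each entry $a^*$ of the length-$k^*$ sequence, there is a rule mapping labels to instructions in $(\mathcal M\setminus\{\pm H\})\cup\{0,*\}$ that gives $a^*$ the instruction $*$. Apply this rule to a sequence of any length $k\le n$, and replace each $*$ by an arbitrary bit. Then the ordered fold lies in $\{0,1\}$. If $k=k^*$, it equals the bit at $a^*$.*

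*Proof.* Index the entries from zero and write $a=tm+r$ with $0\le r<m$. Call $t$ the *group* of $a$. Put $G=\lfloor k/m\rfloor$, and call $t$ *interior* if $2\le t\le G-4$. At most six groups are not interior. The label of $a$ records:

- $r$ and $t\bmod4$;
- which of $t-2,t-1,t,t+1$ are interior;
- bit $r$ of $t+1$ and bit $r$ of $\max\{t-2,0\}$;
- whether $G\ge6$, whether $t=0$, and whether $t=G-1$;
- the rank of $t$ among the non-interior groups, if it is one of them.

Write $a^*=t^*m+r^*$. If $t^*$ is not interior, map the label of $a^*$ to $*$ and every other label to zero. That label occurs at most once in any sequence, which proves this case.

Now suppose $t^*$ is interior. Sequences with $G<6$ receive only zeros. In the others, group $0$ begins with $B,-8$. For each interior $t\equiv t^*\pmod4$:

- entry $r$ of group $t-1$ is $+16$ if $t$ and $t^*$ differ in bit $r$;
- entry $r^*$ of group $t$ is $*$;
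- group $t+1$ begins with $1,16,1,-16$;
- entry $r$ of group $t+2$ is $-16$ if $t$ and $t^*$ differ in bit $r$.

These four-group segments are disjoint and lie within groups $1,\dots,G-2$. Group $G-1$ begins with

$$-B,\ 8,\qquad -2,\ 2B,\ -2B,\ 2,\qquad -1,\ B,\ -B,\ 1.\tag{9}$$

All remaining entries are zero. Given $t^*$ and $r^*$, each instruction is determined by its entry's label.

We check that each segment starts at some $z\in\{B-8,B-4\}$. If $t\ne t^*$, at least one term $+16$ lifts the accumulator to a multiple of four in $[B,2B)$. By (F1), the data bit and both terms $1$ disappear, and the segment returns to $z$.

If $t=t^*$, the segment starts at $B-8$. With data bit $d$, its successive values are

$$B-8+d,\quad B-7+d,\quad B+8+2d,\quad B+8+4d,\quad B-8+4d.$$

The first two terms of (9) therefore leave $4d$, where $d=0$ if the sequence has no segment for $t^*$.

For $u\in\{2,1\}$, the terms $-u,uB,-uB,u$ map $2ud$ to $ud$. This holds because $uB-u$ is representable and $uB+u$ rounds to $uB$. The final value is $d$. □

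### E.2 Spines and cells

Call a tree node *big* if it has at least 32 leaves below it. At each big node with a big child, mark the edge to one child with the most leaves. The marked edges partition the big nodes into paths, called *spines*.

Divide each spine into *cells*, ordered from the bottom. The first cell, the *foot*, is the subtree at the lowest node and has between 32 and 62 leaves. Every higher node contributes one side subtree. Scan these upward, closing a cell as soon as it contains at least 32 leaves. Append an unfinished remainder to the preceding cell.

A cell contains at most one big side subtree. That subtree's root is the top of the cell's *child spine*, and the cell is the *parent* of every cell on that spine. The cell's remaining leaves are its *own leaves*. This construction has the following properties.

- Each leaf is an own leaf of exactly one cell.
- A cell has at most 93 own leaves, and a childless cell has at least 32.
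- Every foot is childless.
- The *depth* of a cell, meaning its number of ancestors, is at most $m$. Indeed, a side subtree has at most half the leaves of the node above it.

Consider the terms at a cell's own leaves together with the value of its child spine. If at most one is nonzero, we say the cell *emits* their sum. Adding zero is exact and $\oplus$ is commutative. Hence the value at the top of a spine is the ordered fold of its cells' emissions.

Number each cell's own leaves. In kernel $\kappa\in\{0,1\}$, leaves whose number has parity $\kappa$ carry their input bit as a term. A childless cell has at least sixteen other own leaves. The first fourteen carry the constants of $\mathcal M$ in a fixed order. The fifteenth such leaf in the root spine's foot is the *anchor*. It and all remaining leaves carry zero.

A read will switch each leaf on or off, and a leaf that is off contributes zero.

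### E.3 Routing one bit to the root

Label the cells of every spine by Lemma 7. Suppose the target is own leaf number $\nu$ of a cell at depth $\rho^*$, and use the kernel with $\kappa\equiv\nu\pmod2$. At each depth $\rho\le\rho^*$, exactly one cell contains the target. Apply that cell's rule from Lemma 7 to all spines at depth $\rho$. Give deeper cells the instruction zero.

A cell with instruction $*$ is *passing* if its depth is below $\rho^*$, and *reading* if its depth is $\rho^*$. Define *nominal values* from the bottom upward:

- A cell with a constant instruction, including zero, has that value.
- A reading cell has the bit at its own leaf $\nu$, or zero if that leaf is absent.
- A passing cell has the fold of the nominal values on its child spine, or zero if it is childless.

By Lemma 7 and induction, every cell with instruction $*$ has nominal value in $\{0,1\}$, and the nominal fold on the root spine is the target bit. All nominal values have magnitude at most $2B$.

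It remains to make a cell emit its nominal value when its child spine contains unwanted data. For a cell $C$ that is not a foot, say that $C$ is:

- *muted* if it has a parent that is not passing;
- *canceling* if it is last on its spine and has a muted parent.

Its *required value* $e(C)$ is $-H$ if it is canceling, zero if it is muted but not canceling, and its nominal value otherwise.

The root spine's foot requires its nominal value. For a foot $F$ with parent $C$, there are two cases.

1. Suppose $C$ is neither muted nor canceling. If $C$ is passing, $e(F)$ is the nominal value of $F$. If $C$ is reading, $e(F)=0$. If $C$ has a constant instruction, $e(F)$ is that constant.
2. Otherwise $e(F)=e(C)+\chi H$, where $\chi=1$ if the spine of $F$ has a canceling cell and $\chi=0$ if not. Thus $e(F)\in\{0,\pm H\}$.

A childless cell emits its required value by switching on at most one own leaf. A cell with a child switches on its own leaf $\nu$, if present, exactly when it is reading and neither muted nor canceling. All other leaves are off.

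**Claim.** *Every cell emits its required value.*

*Proof.* Let $C$ have a child spine, and assume the claim for the cells on that spine.

In case 1, that spine has no canceling cell. If $C$ is passing, none of its cells is muted, so all emit their nominal values. If $C$ is not passing, every cell above the foot emits zero, and the spine's value is $e(F)$. In both situations $C$ emits its nominal value.

In case 2, every cell other than the foot and the canceling cell emits magnitude at most $2B$. By (F2), a fold of such terms has magnitude at most $2B^2$. By (F4), $\pm H$ absorbs every number of that size. The four possibilities are:

| $e(C)$ | $\chi$ | $e(F)$ | Fold on the child spine |
|---|---|---|---|
| $0$ | $1$ | $H$ | Stays at $H$, then cancels to $0$ |
| $-H$ | $1$ | $0$ | Stays within $\pm2B^2$, then becomes $-H$ |
| $-H$ | $0$ | $-H$ | Stays at $-H$ |
| $0$ | $0$ | $0$ | Equals $0$ |

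In the last row $C$ is muted, so $\chi=0$ means that the spine consists of its foot alone. □

No cell on the root spine is muted or canceling. The tree sum therefore equals the target bit.

**Number of colors.** Fix the target. A cell's instruction depends only on its depth and label. Muting refers to the parent's instruction, and canceling to the grandparent's. A foot also refers to whether its parent is canceling. Hence a leaf's switch is determined by:

- its own-leaf number and the depth of its cell;
- the labels of that cell and of its nearest three ancestors;
- for each of these cells, whether it is first, last, or childless.

Call this list the leaf's *color*. It does not depend on the target. Number the colors within $\{1,\dots,K\}$, where $m\le K=O(m^5)$. For every target, the leaves switched on form a union of color classes.

### E.4 Realization by one competitive read

*Proof of Theorem 6.* Choose $p$ by (6) and put $R=16(m+p)$. Then $P=O(\log\log n)$ and $B\ge16(m+2)$. We must implement the switches and keep the denominator from disturbing the terms.

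**A small weight with an exact inverse.** Consider the three integers $\Lambda$ from $2m+p+2$ to $2m+p+4$. Modulo one, the numbers $\log_2\exp(-\Lambda)$ cut the circle into arcs of lengths about $0.443$, $0.443$, and $0.115$. One of them therefore lies in $[0,1/2]$. For that $\Lambda$,

$$\eta:=E(-\Lambda)=\theta2^{-f},\qquad 1\le\theta\le\tfrac32,\qquad n^2\eta<\frac1{2B},$$

with an integer $f\le2\Lambda$.

Every number in $[1-2^{-p-2},\,1+2^{-p-1}]$ rounds to one, and this interval has length $\frac34\,2^{-p}$. As $v$ runs through the representable numbers in $[1/2,1]$, the product $\theta v$ runs from at most $3/4$ to at least one. Its steps are at most $\frac34\,2^{-p}$, so some $v$ satisfies $\mathrm{RN}(\theta v)=1$.

Give a leaf carrying term $\tau$ the value $\tau v2^f$. Each $\tau$ is zero or a signed power of two, so this value is representable and

$$\mathrm{RN}(\eta\cdot\tau v2^f)=\tau.\tag{10}$$

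**Keys and queries.** The anchor has key $(1,0,0,1)$. Every other leaf of color $c$ has key $(1,c,c^2,0)$. Use $K+2$ slots:

- Slot $0$ has query $(-\Lambda,0,0,\Lambda)$.
- Slot $c\in\{1,\dots,K\}$ claims color $c$ if that color is off, and otherwise claims the unused color $K+1$. Its fourth coordinate is zero.
- Slot $K+1$ has query $(0,0,0,-\lambda)$.

At the anchor, slot $0$ scores zero and all other slots score at most $-\lambda$, so $a_{i0}=1$. At any other leaf that is off, some slot scores $\lambda$, so $a_{i0}=0$. At a leaf that is on, the only nonzero exponentials are $\eta$ for slot $0$ and one for slot $K+1$. Their rounded sum is one, so $a_{i0}=\eta$.

By (F3), every subtree avoiding the anchor contributes less than $1/(2B)$ to $D_0$. Applying (F4) along the path from the anchor to the root gives $D_0=1$. By (10), slot $0$ sums exactly the terms switched on in E.3. Its response is the target bit.

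Every slot's weights are at most one. By (F3), all its partial sums have magnitude at most $n^2H2^f\le2^{6m+5p+14}<2^R$, so none overflows.

**Converse.** For any fixed tree and input, a slot's response depends only on the kernel and the map $\alpha$ of Appendix A. All responses together are described by $Jd_vP\,2^{P2^{d_kP}}$ bits. If they determine the input, this number is at least $n$, so $P=\Omega(\log\log n)$. For ordinary reads, the description has $Jd_vP\,2^{d_kP}$ bits, which gives $P=\Omega(\log n)$. □
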